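# Outer node discoveries beyond trees: the worst-case FDR of Weighted Focused BH with combined independent $p$-values

Claude

*Autonomous unpublished manuscript*

**Abstract.** When hypotheses form a directed acyclic graph (DAG), it is common to report only the outer nodes, that is, the rejected nodes with no rejected descendant. Bogomolov and Nandi (2025) proved that Weighted Focused BH controls the false discovery rate (FDR) of the outer nodes on a tree, also when independent $p$-values are smoothed over descendants. We determine how much of this guarantee survives on general DAGs, assuming independent original $p$-values, uniform null $p$-values, and the usual logical relationships. For every nominal level $q\in(0,1)$, the worst-case FDR is exactly $q\log(e/q)$ in three cases: Fisher's or Stouffer's smoothing with unit weights, Simes' $p$-values of overlapping item sets with unit weights, and Simes' smoothing with data-adaptive group weights at the last depth. Thus a fixed and widely used filter is as harmful in these settings as any filter can be. For Fisher's and Stouffer's smoothing, inflation of order $\log(1/q)$ occurs even in the normal means model. In contrast, with unit weights and Simes' or Tippett's smoothing, the FDR is at most $q$ on every DAG.

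## 1 Introduction

In gene set analysis, hypotheses are attached to the terms of the Gene Ontology (GO). These terms form a DAG in which a term may have several parents. The hypotheses typically obey the following logical constraint.

**Assumption 1.** Every descendant of a true null hypothesis is a true null hypothesis.

A discovery then makes the discoveries of its ancestors redundant, so one reports only the outer nodes of the rejection set (Yekutieli, 2008). Doing this after running the BH procedure (Benjamini and Hochberg, 1995) can inflate the FDR. Focused BH (FBH; Katsevich, Sabatti and Bogomolov, 2023) takes the filter into account when it selects its threshold. Bogomolov and Nandi (2025), abbreviated BN below, added data-adaptive weights to obtain Weighted Focused BH (WFBH). They also showed that the method may be applied to the smoothed $p$-values of Loper et al. (2022), which combine each node's $p$-value with those of its descendants.

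For combined $p$-values, these guarantees require a monotonic filter. The outer nodes filter is monotonic on a tree, but not on a general DAG, where rejecting one node can remove several parents from the report. For general DAGs, BN offer a reshaped procedure, whose standard version divides the level by $\sum_{i\le m}1/i$ when there are $m$ hypotheses. Their results leave open whether any correction is needed.

We answer this question for independent original $p$-values. Section 2 shows that, in the settings of BN recalled there, an arbitrary filter has FDR at most $q\log(e/q)$. This follows quickly from their results and an argument of Su (2018). Our main result (Section 3.1) is that the outer nodes filter comes arbitrarily close to this bound, at every level, on DAGs of depth at most three. At $q=0.05$, the FDR can approach $0.1998$. Section 3.2 gives a simpler example with normal test statistics, and Section 3.3 shows that some combining functions need no correction. For uniform null $p$-values and under Assumption 1, the results are as follows.

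| Input $p$-values | Weights | Supremum of the outer node FDR over DAGs |
|---|---|---|
| Fisher's or Stouffer's smoothing | unit | $q\log(e/q)$ |
| Simes' combination over item sets | unit | $q\log(e/q)$ |
| Simes' smoothing | BN's weights at the last depth | $q\log(e/q)$ |
| Simes' or Tippett's smoothing | unit | $q$ |

Section 3.4 relates these results to earlier bounds, and Section 4 discusses their limitations. The proofs are in the appendices.

## 2 Weighted Focused BH with an arbitrary filter

### 2.1 Preliminaries

Let $\mathcal H_0\subseteq\{1,\dots,m\}$ index the true null hypotheses. A null $p$-value is *valid* if $\mathbb P[p_i\le t]\le t$ for all $t\ge0$.

A *filter* maps a set $\mathcal R$ and a vector $\mathbf p$ to a subset $\mathfrak F(\mathcal R,\mathbf p)\subseteq\mathcal R$. It is *monotonic* if the size of this subset cannot decrease when $\mathcal R$ grows and the coordinates of $\mathbf p$ decrease.

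For a node $i$ of a DAG, let $\mathrm{Desc}(i)$ be its set of descendants, and put $C_i=\{i\}\cup\mathrm{Desc}(i)$ and $k_i=|C_i|$. The *outer nodes filter* is
$$\mathfrak F_{\rm out}(\mathcal R)=\{i\in\mathcal R:\ \mathrm{Desc}(i)\cap\mathcal R=\emptyset\}.$$
Roots have depth one, and any other node is one level deeper than its deepest parent.

We use three kinds of combining function $T(p_1,\dots,p_k)$. Simes' function is $\min_j kp_{(j)}/j$, and Tippett's is $1-(1-p_{(1)})^k$. A *sum-type* function has the form
$$T=\bar G_k\Big(\sum_{j=1}^k\psi(p_j)\Big),\qquad \bar G_k(x)=\mathbb P\Big[\sum_{j=1}^k\psi(U_j)\ge x\Big].$$
Here the $U_j$ are independent and uniform, $\psi$ is continuous and strictly decreasing on $(0,1)$, and $\psi(U_1)$ has a log-concave density with mean zero and variance one. These functions satisfy Condition 2(a) of BN. Fisher's function corresponds to $\psi(u)=-\log u-1$. Stouffer's corresponds to $\psi=\bar\Phi^{-1}$, where $\bar\Phi$ is the standard normal tail function.

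*Smoothing* replaces $p_i$ by $\tilde p_i=T(p_j:j\in C_i)$.

In an *intersection DAG*, node $i$ carries a set $\mathcal A_i$ of items, such as genes, which contains the sets of its children. The node is null if all its items are null, and its $p$-value combines the $p$-values of its items.

### 2.2 The algorithm and its weights

WFBH receives $p$-values $\mathbf p'$, possibly combined ones, and weights $\hat w_i=\hat w_i(\mathbf p')$. Put
$$Q_i=\hat w_ip_i',\qquad \mathcal R(t)=\{i:Q_i\le t\},\qquad \mathcal U(t)=\mathfrak F(\mathcal R(t),\mathbf p').$$
Call $t\ge0$ *feasible* if $mt\le q|\mathcal U(t)|$. The procedure finds the largest feasible $t^*\in\{0,Q_1,\dots,Q_m\}$ and reports $\mathcal U^*=\mathcal U(t^*)$. Unit weights give FBH. The FDR is the expectation of
$$\mathrm{FDP}=\frac{|\mathcal U^*\cap\mathcal H_0|}{\max(|\mathcal U^*|,1)}.$$

Rounding a feasible $t$ down to $\{0,Q_1,\dots,Q_m\}$ preserves both $\mathcal R(t)$ and feasibility. Consequently,
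$$t\text{ feasible and }t\ge t^*\quad\Longrightarrow\quad\mathcal U^*=\mathcal U(t).\tag{2.1}$$

The *group weights* of BN depend on $\lambda\in(0,1)$, a size cutoff $c$, and a prespecified set of depths $\mathcal D_w$. Let $\mathcal H_d$ be the set of nodes at depth $d$. Each node with a child in $\mathcal H_d$ defines one group, consisting of its children in $\mathcal H_d$. The roots form a single group. If there are $n_d$ groups at depth $d$, a group $g$ has weight
$$\frac{n_d}{|\mathcal H_d|}\times\begin{cases}(1+\#\{j\in g:p'_j>\lambda\})/(1-\lambda),&|g|>c,\\ |g|,&|g|\le c.\end{cases}\tag{2.2}$$
A node whose depth is in $\mathcal D_w$ receives the harmonic mean of the weights of its groups. All other nodes receive weight one.

### 2.3 A general FDR bound

BN (Theorems 1, D1 and F1) prove that WFBH with any monotonic filter controls the FDR at its nominal level in each of the following settings. In all three, the original $p$-values are independent and valid.

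- **(S1)** The input is the original vector $\mathbf p$. The weights are coordinatewise nondecreasing and satisfy $\sum_{i\in\mathcal H_0}\mathbb E[1/\hat w_i(\mathbf p_{0,i})]\le m$, where $\mathbf p_{0,i}$ is $\mathbf p$ with $p_i$ set to zero.
- **(S2)** Assumption 1 holds, and the input is smoothed by Simes' function or, if the null $p$-values are uniform, by a sum-type function. Group weights are used, and distinct nodes at any one depth in $\mathcal D_w$ have no common descendant.
- **(S3)** The input consists of Simes' $p$-values on an intersection DAG. Group weights are used, and distinct nodes at any one depth in $\mathcal D_w$ have no common item.

Taking $\mathcal D_w=\emptyset$ in (S2) or (S3) gives FBH, with no restriction on the shape of the graph.

**Theorem 1.** *In each of the settings (S1)–(S3), WFBH at level $q\in(0,1)$ with an arbitrary filter satisfies $\mathrm{FDR}\le q\log(e/q)$.*

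The proof is in Appendix A.

## 3 The outer nodes filter on a DAG

### 3.1 The exact worst-case FDR

Theorem 1 allows a filter that knows which hypotheses are null and inspects every $p$-value. The outer nodes filter sees only the graph and the rejection set. Nevertheless, the bound cannot be improved for it.

**Theorem 2.** *Fix $q\in(0,1)$, and consider WFBH with $\mathfrak F_{\rm out}$ in any one of the following cases.*

1. *The weights are one, and the input is smoothed by a given sum-type function.*
2. *The weights are one, and the input consists of Simes' $p$-values on an intersection DAG.*
3. *The input is smoothed by Simes' function, and group weights with given $\lambda$ and $c$ are used at the maximal depth only.*

*Take the supremum of the FDR over all finite DAGs, all null configurations satisfying Assumption 1, and all independent original $p$-values that are uniform under the null. This supremum equals*
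$$q\log(e/q).$$
*Depth three suffices in cases 1 and 3. In case 2, depth two suffices, and the descendant relation can be taken to coincide with strict inclusion of item sets.*

The proof is in Appendix B. The FDP is largest when the procedure stops at the threshold $t$ that maximizes the number of null rejections divided by $t$. We build a fixed graph that approximately carries out this maximization.

Almost all nodes of the graph are null, and they come in large blocks whose combined $p$-values are nearly equal. A few *sensor* nodes share data with the blocks. When a sensor is rejected, its non-null parents disappear from the report. These disappearances are arranged so that a large group of non-null nodes can support a threshold only if that threshold is close to being least favorable.

Theorems 1 and 2 identify the best level correction that does not depend on the graph.

**Corollary 1.** *For a target $\alpha\in(0,1)$, let $q_\alpha\in(0,1)$ solve $q_\alpha\log(e/q_\alpha)=\alpha$. In settings (S1)–(S3), WFBH at level $q_\alpha$ has FDR at most $\alpha$ for every filter. In each case of Theorem 2, every level in $(q_\alpha,1)$ gives FDR above $\alpha$ in some example.*

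For $\alpha=0.05$, we have $q_\alpha\approx0.0087$. This exceeds the harmonically reshaped level whenever $m\ge200$, although reshaping also covers forms of dependence that Theorem 1 does not.

### 3.2 An example with normal test statistics

The examples for Theorem 2 use carefully chosen constant non-null $p$-values. The order of the inflation does not depend on that freedom.

**Theorem 3.** *Fix $\mu>0$, $q\in(0,1)$ and $\kappa\in(1,1/q)$. Let $p_i=\bar\Phi(Z_i)$, where the $Z_i$ are independent, $N(0,1)$ for null nodes and $N(\mu,1)$ otherwise. Consider FBH with $\mathfrak F_{\rm out}$, and put $\theta=1/2$ for Stouffer's smoothing and $\theta=1/e$ for Fisher's. There is a sequence of DAGs of depth three, with null configurations satisfying Assumption 1, along which*
$$\liminf\mathrm{FDR}\ \ge\ \theta\Big(1-\frac1\kappa\Big)\,q\log\Big(1+\frac1{\kappa q}\Big).$$

The proof is in Appendix C. With $\kappa=\log(1/q)$, the bound is $(\theta-o(1))\,q\log(1/q)$ as $q\to0$. Hence no bound of the form $\mathrm{FDR}\le\text{constant}\times q$ holds in this model.

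### 3.3 FDR control results

For two combining functions, FBH needs no assumption on the shape of the DAG.

**Theorem 4.** *Consider any DAG satisfying Assumption 1, with independent and valid original $p$-values. FBH with $\mathfrak F_{\rm out}$, applied to the smoothed $p$-values at level $q\in(0,1)$, has $\mathrm{FDR}\le q|\mathcal H_0|/m$ in each of the following cases.*

1. *Simes' function is used, and the null $p$-values are uniform.*
2. *Simes' function is used, and $q\le1/4$.*
3. *Tippett's function is used.*

The proof is in Appendix D. With these functions, a descendant that makes a node significant tends to be significant itself, and the filter then removes the node. Case 3 of Theorem 2 shows that weights can destroy this protection by keeping the descendant from being rejected. The bound of Theorem 4 is attained with uniform nulls on a graph without edges, where FBH is the BH procedure.

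### 3.4 Comparison to existing results

Katsevich et al. (2023, Theorem 1) prove FDR control of FBH for monotonic filters in two dependent settings: positively regression dependent (PRDS) $p$-values, and Simes' $p$-values formed from PRDS items. They also allow any fixed filter, including $\mathfrak F_{\rm out}$, if each null $p$-value is independent of all the others. Combined $p$-values generally violate this last condition.

The smoothed $p$-values in case 1 of Theorem 2 are PRDS (Loper et al., 2022, Theorem 1). Thus cases 1 and 2 show that neither of the two results under dependence extends to outer nodes on DAGs, and they give the exact loss when the original $p$-values are independent. Theorem 4 covers a situation with both dependent inputs and a non-monotonic filter.

The function $q\log(e/q)$ comes from the FDR-linking theorem of Su (2018), which Fischer, Xu and Ramdas (2024) extend to fixed weights. Su's lower bound matches it asymptotically as $q\to0$, using an adversary who chooses the non-null $p$-values after seeing the null ones. Fischer et al. obtain the same asymptotic sharpness through data-dependent stopping of an online procedure.

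The choice of the least favorable threshold in our proof is Su's idea. What is new is that a prespecified graph can enforce this choice, although the original $p$-values are independent and the procedure is run as prescribed. The resulting lower bound is exact at every $q$.

## 4 Discussion

The restriction to trees in BN's outer node guarantee cannot simply be removed. Under the assumptions above, it can be removed at no cost for unweighted Simes smoothing. In the three cases of Theorem 2, the cost is exactly the factor $\log(e/q)$.

These are worst-case statements, and they do not assert inflation on the actual GO graph. Our graphs are large and contain nodes with many parents. In case 3 of Theorem 2, the weights at the last depth are large. BN's theorem permits this, but their informal rule for choosing $\mathcal D_w$ would assign unit weights there. We have not determined the worst case under a bound on the number of parents, or the sharp constant in the normal means model.

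## Appendix A: Proof of Theorem 1

Assume $\mathcal H_0\neq\emptyset$. Let $Q^0_{(j)}$ be the ordered weighted null $p$-values, and put $W=\min_j mQ^0_{(j)}/j$.

The filter $\mathcal R\mapsto\mathcal R\cap\mathcal H_0$ is monotonic. Run WFBH with this filter at level $x\in(0,1)$, keeping the same weight functions. If $W\le x$, some $Q^0_{(j)}$ is feasible, so the FDP is one. The results of BN quoted in Section 2.3 therefore give
$$\mathbb P[W\le x]\le x.\tag{A.1}$$

The rest is the argument of Su (2018). If WFBH with an arbitrary filter makes $V\ge1$ false discoveries, then $Q^0_{(V)}\le t^*\le q|\mathcal U^*|/m$. Hence $\mathrm{FDP}\le\min(1,q/W)$, and (A.1) yields
$$\mathrm{FDR}\le\int_0^1\min(1,q/x)\,dx=q\log(e/q).\qquad\square$$

## Appendix B: Proof of Theorem 2

The upper bound follows from Theorem 1. In case 3, note that nodes of maximal depth have no descendants. We prove the lower bound.

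### Definitions and a lemma

Fix integers $L,J\ge1$ and numbers $\delta>0$ and $\eta\in(0,1)$. For $y\in\{1,\dots,J+1\}^L$, define
$$N_y(j)=\#\{h:y_h\le j\},\qquad M(y)=\max_{1\le j\le J}\frac{N_y(j)}{j\delta},$$
and let $j_y$ be a maximizer. Choose pairwise disjoint closed intervals $I_y\subset(j_y\delta,(j_y+\eta)\delta)$, and points $\alpha_y<\beta_y$ in the interior of $I_y$. Put
$$g_y=\big(\beta_y/q-N_y(j_y)\big)_+,\qquad d_{y,h}=\delta\min(y_h-1,j_y).$$
For $y_h\ge2$, put $\rho_{y,h}=\alpha_y/d_{y,h}$, which exceeds one.

These quantities stay fixed while we consider a sequence of testing problems indexed by $\ell\to\infty$. Each problem comes with an integer $n=n_\ell\to\infty$. We rescale by setting
$$x_i=mQ_i/n,\qquad\mathcal U[s]=\mathcal U(ns/m).$$
Thus $s$ is feasible when $|\mathcal U[s]|\ge ns/q$, and
$$i\in\mathcal U[s]\iff x_i\le s<\min_{j\in\mathrm{Desc}(i)}x_j.\tag{B.1}$$
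A minimum over the empty set is $+\infty$.

**Lemma B1.** *Suppose that there are random variables $Y_1,\dots,Y_L$ and disjoint sets of nodes $\mathcal G_y$ with the following properties.*

- *(a) $(Y_1,\dots,Y_L)$ converges in distribution to $(E_1,\dots,E_L)$, where the $E_h$ are independent exponential variables with mean $L$.*
- *(b) $|\mathcal G_y|=\lfloor ng_y\rfloor+1$, and only $o(n)$ non-null nodes lie outside $\bigcup_y\mathcal G_y$.*
- *(c) Uniformly in $i\in\mathcal G_y$, we have $x_i=\alpha_y+o_P(1)$ and*
$$\min_{j\in\mathrm{Desc}(i)}x_j=\min\Big\{\beta_y,\ \min_{h:y_h\ge2}\rho_{y,h}Y_h\Big\}+o_P(1).$$
- *(d) There are disjoint random sets $\mathcal V_1,\dots,\mathcal V_L$ of $n$ nodes each, outside $\bigcup_y\mathcal G_y$, with $\max_{i\in\mathcal V_h}x_i\le Y_h+o_P(1)$. The smallest $x_j$ among their descendants tends to infinity in probability.*

*Then*
$$\liminf_{\ell\to\infty}\mathrm{FDR}\ \ge\ \mathbb E\Big[\min\Big\{1,\ q\max_{1\le j\le J}\frac{\#\{h:E_h\le j\delta\}}{j\delta}\Big\}\Big]-\eta.\tag{B.2}$$

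*Proof.* Let $y^*_h=\min(\lceil Y_h/\delta\rceil,J+1)$ and $j^*=j_{y^*}$. By (a), the distance of each $Y_h$ from $\{0,\delta,\dots,J\delta\}$ is bounded away from zero in probability. Also, $\rho_{y,h}Y_h>\alpha_y$ is equivalent to $Y_h>d_{y,h}$, and this inequality holds for every $h$ when $y=y^*$. Therefore (B.1), (c) and (d) imply that the following hold with probability tending to one.

1. For all $y$ and $s$, if $\mathcal U[s]$ meets $\mathcal G_y$, then $s\in I_y$ and $Y_h>d_{y,h}$ for every $h$.
2. The point $s_0=\max_{i\in\mathcal G_{y^*}}x_i$ satisfies $s_0\in I_{y^*}$, $s_0\le\beta_{y^*}$ and $\mathcal G_{y^*}\subseteq\mathcal U[s_0]$.
3. If $Y_h\le j^*\delta$, then $\mathcal V_h\subseteq\mathcal U[s_0]$.

We work on this event. By properties 2 and 3,
$$|\mathcal U[s_0]|\ge ng_{y^*}+nN_{y^*}(j^*)\ge n\beta_{y^*}/q\ge ns_0/q.$$
So $s_0$ is feasible. By (2.1), $\mathcal U^*=\mathcal U[s]$ for some feasible $s\ge s_0>\delta$, and in particular $|\mathcal U^*|\ge ns/q$.

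If $\mathcal U^*$ meets no $\mathcal G_y$, then (b) gives $\mathrm{FDP}=1-o(1)$.

Otherwise it meets exactly one $\mathcal G_y$, and $s\in I_y$. Since $s\ge s_0$ and $\eta<1$, we have $j_y\ge j^*$. If $y^*_h\le j^*$, property 1 gives
$$\delta\min(y_h-1,j_y)<Y_h\le j^*\delta,$$
which forces $y_h\le j^*$. Hence $M(y)\ge N_y(j^*)/(j^*\delta)\ge M(y^*)$. Counting the true discoveries, we obtain
$$1-\mathrm{FDP}\le\frac{ng_y+o(n)}{nj_y\delta/q}\le\big(1+\eta-qM(y)\big)_++o(1).$$

In both cases, $\mathrm{FDP}\ge\min\{1,qM(y^*)\}-\eta-o(1)$. Taking expectations and using (a) proves (B.2). $\square$

As $L\to\infty$, the counts in (B.2) converge jointly in distribution to $(\Pi(j\delta))_{j\le J}$, where $\Pi$ is a unit-rate Poisson process. Next take $\delta=2^{-r}$ and $J=4^r$, and let $r\to\infty$. The maximum increases to $\sup_{s>0}\Pi(s)/s$. The reciprocal of this supremum is uniform on $(0,1)$, a classical fact recalled in Su (2018, Section 2.2). Letting $\eta\to0$ as well, the right side of (B.2) approaches $q\log(e/q)$.

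It remains to construct problems satisfying (a)–(d) for arbitrary fixed $L,J,\delta,\eta$. In both constructions, the null $p$-values are independent and uniform, and the non-null $p$-values are constants.

### Construction for case 1

Call $\psi(p_i)$ the *score* of node $i$. A log-concave density has exponentially decaying tails. Cramér's theorem (Petrov, 1975, Chapter VIII) therefore gives $\bar G_k(v\sqrt k)/\bar\Phi(v)\to1$ as $k\to\infty$, uniformly for $0\le v\le k^{1/7}$.

Put $K=\ell^3$ and $z=\bar\Phi^{-1}(1/K)\sim\sqrt{6\log\ell}$. Define the *index* of a set of $k$ nodes with total score $S$ to be
$$\xi=z\big(S/\sqrt k-z\big).$$
We use two facts.

- **(T)** The combined $p$-value of a set with index $\xi$ is $(1+o(1))e^{-\xi}/K$, uniformly for $k\ge\ell/2$ and bounded $\xi$. Equivalently, a set of $k$ null nodes has index at least $\xi$ with this probability. This follows from Cramér's theorem and $\bar\Phi(z+\xi/z)/\bar\Phi(z)\to e^{-\xi}$.
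- **(P)** Suppose a set of $\ell$ nodes has bounded index $\xi$. If we add or remove $O(\ell^{3/4})$ nodes, changing the total score by $\Delta=O(\sqrt\ell/z)$, the new index is $\xi+z\Delta/\sqrt\ell+O(z^2\ell^{-1/4})$. This is direct substitution, and the error term tends to zero.

The range of $\psi$ contains a neighborhood of zero. So any score that tends to zero can, for large $\ell$, be realized by a constant $p$-value, and this $p$-value is bounded away from zero.

Let $\ell$ be prime and $n=\ell^5$. The graph has the following parts.

*Pool and blocks.* Take a pool of $\ell^2$ null leaves, identified with $\mathbb F_\ell^2$. For each of the $K$ polynomials $b$ of degree at most two over $\mathbb F_\ell$, let $\Lambda_b$ be its graph. These sets have size $\ell$, and any two share at most two leaves. This is the familiar design used by Nisan and Wigderson (1994). Block $b$ consists of $n$ null roots, each with child set $\Lambda_b$. Split the blocks into $L$ classes of size $K/L+O(1)$. Let $\xi_b$ be the index of $\Lambda_b$, and let $Y_h$ be the minimum of $e^{-\xi_b}$ over class $h$.

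*Sensors.* Put $r=\lfloor\ell^{3/4}\rfloor$. For every $y$, every $h$ with $y_h\ge2$, and every $b$ in class $h$, add a node $(y,b)$. Its children are $\Lambda_b$ and $r-1$ new leaves. These $r$ new nodes are non-null, and each has score $-\sqrt\ell\,(\log\rho_{y,h})/(zr)$, which tends to zero.

*Timers and padding.* For each $y$, add a non-null leaf with $p$-value $n\beta_y/m$, called the timer. Add also $\ell^4$ non-null padding leaves with a common score $\sigma_y$, specified below.

*The sets $\mathcal G_y$.* For each $y$, add $\lfloor ng_y\rfloor+1$ non-null roots with score zero. Their children are all the sensors $(y,b)$, together with the timer and padding leaves of $y$.

This DAG has depth three and satisfies Assumption 1. There are $O(\ell^4)=o(n)$ nodes outside the blocks and the sets $\mathcal G_y$. Hence (b) holds and $m\sim nK$.

For $i\in\mathcal G_y$, we have $k_i\sim\ell^4$. Choose $\sigma_y$ so that the constant scores in $C_i$ sum to $\sqrt{k_i}\,(z-(\log\alpha_y)/z)$. The sensors and their new leaves contribute $O(\ell^{7/2})$ to this sum, and the timer contributes $O(\log\ell)$. So $\sigma_y=O(\ell^{-1/2})$, which is a realizable score.

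*Verification of (a).* Fix $v_1,\dots,v_L>0$, and let $Z$ count the blocks with $e^{-\xi_b}\le v_{h(b)}$, where $h(b)$ is the class of $b$.

Consider $k$ distinct blocks, with $k$ fixed. At most $k(k-1)$ leaves belong to more than one of their sets $\Lambda_b$. Outside an event of probability $o(K^{-k})$, all these leaves have scores of absolute value at most $\log^2\ell$. By (P), deleting them shifts the relevant index thresholds by $o(1)$. The remaining sets are disjoint, so their indices are independent.

By (T), the probability that all $k$ blocks are counted is therefore $(1+o(1))\prod_b(v_{h(b)}/K)$, uniformly over the choice of blocks. So the $k$th factorial moment of $Z$ converges to $(\sum_hv_h/L)^k$. It follows that $Z$ is asymptotically Poisson, and
$$\mathbb P[Y_h>v_h\text{ for all }h]=\mathbb P[Z=0]\to\exp\Big(-\sum_hv_h/L\Big).$$

*Verification of (c).* For $i\in\mathcal G_y$, the random part of the total score of $C_i$ has mean zero and variance at most $\ell^2$, and it is the same for all such $i$. It changes the index by $O_P(z/\ell)$. Thus (T) gives $x_i=\alpha_y+o_P(1)$.

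Within class $h$, the smoothed $p$-value of $(y,b)$ is the same nonincreasing function of $\xi_b$ for every $b$. The largest $\xi_b$ in the class is $-\log Y_h=O_P(1)$. By (P), the corresponding sensor has index $-\log(\rho_{y,h}Y_h)+o_P(1)$. By (T), the smallest $x$-value among these sensors is $\rho_{y,h}Y_h+o_P(1)$.

The timer has $x$-value $\beta_y$. The other non-null leaves have $x$-values of order $K$. For fixed $s$, the probability that some pool leaf has $x$-value at most $s$ is $O(\ell^2/K)\to0$. This proves (c).

*Verification of (d).* Let $\mathcal V_h$ be the block attaining $Y_h$. The largest absolute score among all $nK$ block nodes is $O_P(\log\ell)$. Hence (P) and (T) give $x_i=Y_h+o_P(1)$ uniformly in $i\in\mathcal V_h$. The descendants of these nodes are pool leaves, which were handled above. This completes case 1.

### Construction for cases 2 and 3

Simes' combination of independent uniform variables is uniform (Simes, 1986). We also need the following standard leave-two-out calculation.

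**Lemma B2.** *For independent valid null $p$-values $p_1,\dots,p_k$ and $t\in[0,1]$,*
$$\mathbb P\Big[\min_{j\ge2}kp_{(j)}/j\le t\Big]\le2t^2(1-1/k).$$

*Proof.* The event says that BH at level $t$ makes $R\ge2$ rejections. For $a\ne b$, let $R_{ab}\ge2$ be the number of rejections after setting $p_a=p_b=0$. If $a$ and $b$ are both rejected, then $R=R_{ab}$. Consequently,
$$\mathbb P[R\ge2]\le\sum_{a\ne b}\mathbb E\left[\frac{\mathbf 1\{p_a,p_b\le R_{ab}t/k\}}{R_{ab}(R_{ab}-1)}\right]\le k(k-1)\frac{2t^2}{k^2}.\qquad\square$$

Now put $K=L\ell$ and $n=\ell^3$. The graph has the following parts.

*Blocks.* Take $K$ disjoint sets $\Lambda_b$ of $\ell$ null leaves, with $\ell$ sets in each of $L$ classes. Block $b$ consists of $n$ null roots with child set $\Lambda_b$. Let $Y_h$ be $K\ell$ times the smallest of the $\ell^2$ leaf $p$-values in class $h$. Then (a) holds.

*Sensors.* For each $(y,h)$ with $y_h\ge2$, add $\lfloor(\rho_{y,h}-1)\ell\rfloor$ null padding leaves. For every $b$ in class $h$, add a null node $(y,b)$ whose children are these padding leaves and $\Lambda_b$.

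*Timers and the sets $\mathcal G_y$.* For each $y$, add a non-null timer leaf with $p$-value $n\beta_y/m$. Add $\lfloor ng_y\rfloor+1$ non-null roots whose children are this timer and all the sensors $(y,b)$. Each such root $i$ has $p$-value $n\alpha_y/(mk_i)$.

Assumption 1 and (b) hold, and $m\sim nK$. The sensors and timers have depth two. Every block has a sensor, so the nodes of depth three are exactly the $O(\ell^2)$ null leaves.

Consider case 3, with $\mathcal D_w=\{3\}$. Each block node defines a group at depth three, so $n_3\ge nK$. By (2.2), all weights at this depth are at least $n_3/|\mathcal H_3|$, which is at least a constant times $\ell^2$. The smallest weighted $p$-value at depth three is therefore bounded away from zero in probability, and the smallest $x$-value there tends to infinity. All other weights are one.

*Verification of (d).* Let $\mathcal V_h$ be the block above the smallest leaf $p$-value in class $h$. The first term of Simes' minimum gives $x_i\le(1+o(1))Y_h$ for all $i\in\mathcal V_h$. All descendants of these nodes have depth three.

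*Verification of (c).* Put $t=(J+1)\delta n/m=O(1/\ell)$. By Lemma B2, the probability that some sensor has a Simes term of rank two or more that is at most $t$ is $O(Kt^2)\to0$. There are $O(\ell)$ sensors and padding leaves, so with probability tending to one none of them has an original $p$-value at most $t/\ell$. Outside these exceptional events, every sensor $j=(y,b)$ satisfies
$$\min(\tilde p_j,t)=\min\Big(k_j\min_{e\in\Lambda_b}p_e,\ t\Big),\qquad k_j=\rho_{y,h}\ell+O(1).$$
The timer has $x$-value $\beta_y<(J+1)\delta$. Together with the bound at depth three, this proves the second assertion of (c).

For $i\in\mathcal G_y$, let $W_y$ be Simes' combination of the null $p$-values in $C_i$, or one if there are none. It does not depend on $i$, and $W_y>3n\alpha_y/m$ with probability tending to one. On this event, $p_i$ is the smallest $p$-value in $C_i$, and its Simes term is $n\alpha_y/m$. The timer's term is at least $n\beta_y/m$. The $j$th smallest null $p$-value has rank at most $j+2\le3j$ in $C_i$, so its term is at least $W_y/3$. Thus $x_i=\alpha_y$, which completes case 3.

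For case 2, regard the nodes of the preceding graph as items. Keep as hypotheses only the nodes of depths one and two, and put $\mathcal A_i=C_i$. Use the new value of $m$, still asymptotic to $nK$, in the constant $p$-values. Then $\mathcal A_j\subsetneq\mathcal A_i$ exactly when $j\in\mathrm{Desc}(i)$. The $p$-values of the retained nodes are the Simes combinations just analyzed. The verification of (a)–(d) applies unchanged, with no nodes of depth three to consider. $\square$

## Appendix C: Proof of Theorem 3

We use the rescaling and the facts (T) and (P) from Appendix B, with $K=\ell^3$ and $n=\ell^2$.

Take $K$ disjoint null components. Each has a *hub* with $\ell-1$ leaf children, and $n$ roots whose only child is the hub. Add $\lceil\gamma n/F(1/K)\rceil$ isolated non-null nodes, where
$$\gamma=1/q-\kappa>0,\qquad F(t)=\bar\Phi\big(\bar\Phi^{-1}(t)-\mu\big).$$
The non-null distribution function $F$ is concave. As $t\to0$, we have $F(t)/t\to\infty$ and $F(st)/F(t)\to s$. In particular, $m\sim nK$.

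**The non-null nodes.** Fix a small $\varepsilon>0$, and let $N_1(s)$ count the non-null nodes with $x_i\le s$. For fixed $s$, its mean is asymptotic to $\gamma ns$. By concavity, its mean is at most $(\gamma+o(1))ns$ uniformly in $s\ge\varepsilon$. Its variance is at most its mean. Chebyshev's inequality on a sufficiently fine geometric grid, together with monotonicity of $N_1$, shows that with probability tending to one,
$$N_1(s)\le(\gamma+\varepsilon)ns\quad(s\ge\varepsilon),\qquad N_1(s)\ge(\gamma-\varepsilon)ns\quad(\varepsilon\le s\le1).\tag{C.1}$$

**One null component.** Let $X_b$ be the $x$-value of hub $b$, which is uniform on $[0,m/n]$. Let $n_b$ count its parents with $x$-value below $X_b$. Put $I=[2\varepsilon,(\theta-\varepsilon)/(\kappa+\varepsilon)]\subset(0,1)$. We claim that, outside an event of probability $o(1/K)$, the condition $X_b\in I$ implies
$$\text{all leaves of hub }b\text{ have }x\text{-value above }1,\qquad n_b\ge(\theta-\varepsilon)n.\tag{C.2}$$

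A given leaf has $p$-value at most $K^{-2}$ with probability $K^{-2}$. If its $p$-value lies in $(K^{-2},n/m]$, its score is $O(\log\ell)$. In that case (T) and (P) bound the conditional probability of $X_b\le1$ by $O(1/K)$. Summing over the leaves gives $O(\ell/K^2)=o(1/K)$, which proves the first part of the claim.

For the second part, condition on the $p$-values of the hub and its leaves, with $X_b\in I$. Their total score $S$ is $O(z\sqrt\ell)$. The parents are conditionally independent. By Chebyshev's inequality, it suffices to show that each is counted with probability tending to $\theta$, uniformly over $X_b\in I$.

- For Stouffer's function, a parent is counted when its own score exceeds $S(\sqrt{1+1/\ell}-1)=o(1)$. The probability tends to $1/2$.
- For Fisher's function, put $v=\ell+S$, so that $v/\ell\to1$. Let $f$ be the Gamma$(\ell+1)$ density. At $v$, the Gamma$(\ell+1)$ tail exceeds the Gamma$(\ell)$ tail by $f(v)$. So a parent $i$ is counted exactly when $\int_0^{-\log p_i}f(v+u)/f(v)\,du>1$. The integrand $(1+u/v)^\ell e^{-u}$ tends to one locally uniformly. The probability therefore tends to $\mathbb P[-\log p_i>1]=1/e$.

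**The other null components.** Define $W_b$ as $W$ in Appendix A, using only the null nodes outside component $b$. Then $W_b\ge W$. By (A.1),
$$W_b>1/(\kappa-2\varepsilon)\tag{C.3}$$
has probability at least $1-1/(\kappa-2\varepsilon)$. This event is independent of component $b$ and of the non-null nodes. On it, for every $s$, at most $(\kappa-2\varepsilon)ns$ of these null nodes have $x$-value at most $s$.

**The reported set.** Suppose that $X_b\in I$ and (C.1)–(C.3) hold. For $s\ge X_b$, the hub is rejected, so component $b$ has at most $\ell$ outer nodes. For large $\ell$,
$$|\mathcal U[s]|\le\ell+(\kappa-2\varepsilon)ns+(\gamma+\varepsilon)ns<ns/q.$$
Thus no $s\ge X_b$ is feasible.

Now choose $s\in[\varepsilon,X_b)$ above all $x$-values that are smaller than $X_b$. By (C.1), (C.2) and the definition of $I$,
$$|\mathcal U[s]|\ge(\theta-\varepsilon)n+(\gamma-\varepsilon)ns\ge ns/q.$$
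By (2.1), $\mathcal U^*=\mathcal U[s]$. This set contains $n_b$ nodes from component $b$ and at most $nX_b/q$ other nodes. So component $b$ contributes at least $(\theta-\varepsilon)/(\theta-\varepsilon+X_b/q)$ to the FDP.

Summing the expected contributions of the $K$ components, and using $Kn/m\to1$, we obtain
$$\liminf\mathrm{FDR}\ge\Big(1-\frac1{\kappa-2\varepsilon}\Big)\int_I\frac{\theta-\varepsilon}{\theta-\varepsilon+x/q}\,dx.$$
Letting $\varepsilon\to0$ proves the theorem. $\square$

## Appendix D: Proof of Theorem 4

We first adapt the usual leave-one-out argument to smoothed $p$-values.

**Lemma D1.** *Consider FBH with $\mathfrak F_{\rm out}$, applied to smoothed versions of independent valid $p$-values. For every $i\in\mathcal H_0$ and $\gamma\in(0,1]$,*
$$\mathbb E\left[\frac{\mathbf 1\{i\in\mathcal U^*,\ p_i\le\gamma t^*\}}{|\mathcal U^*|}\right]\le\frac{\gamma q}m.$$

*Proof.* Fix all original $p$-values except $p_i$. Consider two values of $p_i$ for which $i\in\mathcal U^*$, and let $t$ be the larger of the two resulting thresholds.

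Both versions of $\mathcal R(t)$ contain $i$, and they can differ only at ancestors of $i$. No ancestor of $i$ is an outer node in either version. If $j$ is not an ancestor of $i$, then $C_j$ contains no ancestor of $i$, so the two versions agree on $C_j$. Hence the two versions of $\mathcal U(t)$ coincide, and $t$ is feasible for both. By (2.1), the reported sets coincide.

Given the other $p$-values, $|\mathcal U^*|$ is therefore a constant $r$ on the event $\{i\in\mathcal U^*\}$. On this event, $t^*\le qr/m$. The conditional expectation is at most $\mathbb P[p_i\le\gamma qr/m]/r\le\gamma q/m$. $\square$

Fix $i\in\mathcal H_0$ and write $k=k_i$. It suffices to show that
$$\mathbb E\big[\mathbf 1\{i\in\mathcal U^*\}/|\mathcal U^*|\big]\le q/m.\tag{D.1}$$
For $k=1$ this is Lemma D1 with $\gamma=1$, so assume $k\ge2$. By Assumption 1, all nodes of $C_i$ are null. Let $p_{(1)}\le\dots\le p_{(k)}$ be their original $p$-values.

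### Tippett's function

If $p_{(1)}$ is attained at a descendant $j$, then $\tilde p_j\le\tilde p_i$, so $i\notin\mathcal U^*$. Thus $i\in\mathcal U^*$ implies $p_i=p_{(1)}\le\tilde p_i\le t^*$. Lemma D1 gives (D.1), which proves case 3.

### Simes' function

Put $Z=\min_{j\ge2}kp_{(j)}/j$, so that $\tilde p_i=\min(kp_{(1)},Z)$. On the event $\{i\in\mathcal U^*\}$,
$$k_jp_j\ge\tilde p_j>t^*\ge\tilde p_i\qquad\text{for all }j\in\mathrm{Desc}(i).\tag{D.2}$$

Let $B=\{Z<kp_{(1)}\}$. On $\{i\in\mathcal U^*\}\cap B^c$, (D.2) forces $p_i=p_{(1)}\le t^*/k$. By Lemma D1, this event contributes at most $q/(mk)$ to (D.1).

On $\{i\in\mathcal U^*\}\cap B$, we have $Z\le t^*\le q|\mathcal U^*|/m\le q$. It therefore remains to show that
$$\mathbb E\big[\mathbf 1\{i\in\mathcal U^*\}\mathbf 1_B/Z\big]\le1-1/k.\tag{D.3}$$

*Case 2.* By Lemma B2, the left side of (D.3) is at most
$$\mathbb E\left[\frac{\mathbf 1\{Z\le q\}}Z\right]=\frac{\mathbb P[Z\le q]}q+\int_0^q\frac{\mathbb P[Z\le t]}{t^2}\,dt\le4q(1-1/k).$$
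This proves (D.3) for $q\le1/4$.

*Case 1.* Let $r\ge2$ be the rank attaining $Z$, and let $\mathcal S$ consist of the $r$ nodes of $C_i$ with the smallest $p$-values. Given the order statistics, $\mathcal S$ is a uniformly random $r$-subset of $C_i$.

On $\{i\in\mathcal U^*\}\cap B$, (D.2) implies $k_j>k/r$ for every descendant $j\in\mathcal S$. The same inequality holds for $j=i$. List $C_i$ in a fixed order in which every node comes after its descendants. A node $j$ in position $u$ has $k_j\le u$. Hence $\mathcal S$ must avoid the first $a=\lfloor k/r\rfloor\ge1$ nodes. The conditional probability of this is at most
$$(1-r/k)^a\le\Big(\frac a{a+1}\Big)^a\le\frac12.$$
So the left side of (D.3) is at most $\frac12\mathbb E[\mathbf 1_B/\tilde p_i]$.

The density of $kp_{(1)}$ at $x\in(0,1)$ is $(1-x/k)^{k-1}$. Given this value, the other $p$-values are independent and uniform on $(x/k,1)$. Rescale them to $(0,1)$. The event $B^c$ then says that their Simes combination is at least $(k-1)x/(k-x)$, which has probability $(1-x)/(1-x/k)$. Since $\tilde p_i$ is uniform, Bernoulli's inequality gives
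$$\mathbb E[\mathbf 1_B/\tilde p_i]=\int_0^1\frac{1-(1-x)(1-x/k)^{k-2}}x\,dx\le\int_0^1\Big(1+(1-x)\frac{k-2}k\Big)dx=\frac32-\frac1k.$$
Finally, $\frac34-\frac1{2k}\le1-\frac1k$ for $k\ge2$. This proves (D.3) and the theorem. $\square$
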